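# Cone conditions and the solvability of Morozov's discrepancy principle for nonlinear operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which strongly continuous operators $F$, defined on a closed convex subset of a Hilbert space, Morozov's discrepancy principle $\delta\le\|y^\delta-F(x_\alpha^\delta)\|\le c_1\delta$ can be satisfied with one constant $c_1$ for all data and all a priori guesses. For injective $F$ the answer is a derivative-free Hölder form of the tangential cone condition. Every exponent $\beta>1/2$ is sufficient, the exponent $1/2$ is necessary, and at $1/2$ both outcomes occur. A corresponding result holds without injectivity if the constant has to serve all convex penalties. In that case the tangential cone condition itself is necessary and sufficient for polynomial operators, and we compute the best constant for bilinear operators. For the autoconvolution operator on $H_0^s$ the principle fails for every $c_1$, with a solution and an a priori guess in any prescribed open set.

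## 1 Introduction

Many inverse problems lead to an equation

$$F(x)=y, \tag{1}$$

where $F:D\subset X\to Y$ is a nonlinear operator between real Hilbert spaces. In place of $y$ one has measurements $y^\delta$ with $\|y^\delta-y\|\le\delta$. Tikhonov regularization approximates a solution by a minimizer $x_\alpha^\delta\in D$ of

$$J_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha P(x). \tag{2}$$

The classical penalty is $P(x)=\|x-\bar x\|^2$, with an a priori guess $\bar x\in X$. Morozov's discrepancy principle fixes $c_1>1$ and asks for a parameter $\alpha>0$ and a minimizer with

$$\delta\le\|y^\delta-F(x_\alpha^\delta)\|\le c_1\delta. \tag{3}$$

For nonlinear $F$ the residual can jump across this interval as $\alpha$ varies.

We recall what is known about the solvability of (3). Kravaris and Seinfeld [8] related the discrepancy equation to the convexity of a value function. Scherzer [11] proved existence under a range invariance condition on $F'$. Ramlau's report [10] aimed at removing such structural conditions, in order to treat autoconvolution, bilinear operators and emission tomography. Its Theorem 2.6 asserts that strong continuity suffices for every $c_1>1$. The proof identifies the limits of minimizers from the two sides of a critical parameter, but these limits may be different minimizers. Anzengruber and Ramlau [2] exclude the resulting jump by an explicit assumption. The sequential discrepancy principle [1] avoids the question by giving up the two-sided bound.

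The closest earlier result is due to Ding, Li, Han and Wang [5], who also review existence under source conditions. They work with convex penalties in Banach spaces and assume the tangential cone condition

$$\|F(x_1)-F(x_0)-F'(x_0)(x_1-x_0)\|\le\gamma\|F(x_1)-F(x_0)\| \tag{4}$$

for pairs of minimizers. They show that (3) is then solvable for $c_1\ge3+2\gamma$. These results leave open whether a structural condition on $F$ is really needed.

We will show that it is, and determine it up to an endpoint. Write $x_\theta=(1-\theta)x_0+\theta x_1$, and let $0<\beta\le1$. We say that $F$ satisfies the *cone condition with exponent $\beta$* if there is $K\ge1$ such that, for all $x_0,x_1\in D$ and $\theta\in[0,1]$,

$$\|F(x_\theta)-F(x_0)\|\le K\theta^\beta\|F(x_1)-F(x_0)\|. \tag{5}$$

This is a quasisymmetry condition along segments, cf. [13]. In the *weak cone condition with exponent $\beta$*, the point $x_\theta$ has to be matched in one prescribed coordinate only. For all $x_0,x_1\in D$, $\theta\in[0,1]$ and $e\in X$ there must be $w\in D$ with

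$$\begin{gathered}\langle e,w\rangle=\langle e,x_\theta\rangle,\qquad \|w-x_0\|\le K\theta^\beta\|x_1-x_0\|,\\ \|F(w)-F(x_0)\|\le K\theta^\beta\|F(x_1)-F(x_0)\|.\end{gathered} \tag{6}$$

For $\beta=1$ and continuously differentiable $F$, both conditions are equivalent to (4) with some $\gamma$.

Let $F$ be strongly continuous and $D$ closed and convex. Our results are as follows.

1. **The classical penalty, with a fixed norm.** Condition (6) with some $\beta>1/2$ makes (3) solvable with one $c_1$ for all data and all $\bar x$. For injective $F$, this solvability implies (6) with $\beta=1/2$. Neither exponent can be improved (Section 2.3).
2. **All convex penalties.** If one $c_1$ is to serve every penalty, the same two implications hold with (5) in place of (6), without injectivity. For polynomial operators, solvability is then equivalent to (4) (Section 2.4).
3. **Bilinear operators.** We compute the best constant for all convex penalties. It lies between $\gamma+\sqrt{1+\gamma^2}$ and $1+2\gamma$, where $\gamma$ is the best constant in (4) (Section 3.2).

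The necessity in the first statement is the main difficulty. In Section 3 we return to the three examples of [10]. In particular, Theorem 2.6 of [10] fails for the autoconvolution operator, for every $c_1$.

## 2 Existence of the regularization parameter

Throughout, $D\subset X$ is nonempty, closed and convex, and $F$ is strongly continuous: $x_n\rightharpoonup x$ in $D$ implies $F(x_n)\to F(x)$. A *penalty* is a proper, convex, lower semicontinuous function $P:D\to[0,\infty]$ with bounded sublevel sets. Then $P$ and every $J_\alpha$ have minimizers.

We call $c_1>1$ *admissible for $P$* if (3) can be satisfied for all $y^\delta\in Y$ and $\delta>0$ such that

$$\begin{aligned}&\|y^\delta-F(x_*)\|\le\delta&&\text{for some }x_*\text{ with }P(x_*)<\infty,\\ &\|y^\delta-F(\hat x)\|>c_1\delta&&\text{for every minimizer }\hat x\text{ of }P.\end{aligned} \tag{7}$$

For the classical penalty with $\bar x\in D$, the second line is the usual assumption $\|y^\delta-F(\bar x)\|>c_1\delta$.

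We say that $F$ has *convex level sets* if every set $F^{-1}(y)$ is convex. Injective operators have this property.

### 2.1 Some properties of the cone conditions

The choice $w=x_\theta$ shows that (5) implies (6). Apart from the value of $K$, neither condition changes under an equivalent Hilbert norm on $X$.

**Proposition 2.1** *Let $F$ be continuously Fréchet differentiable near $D$. Then (5) with $\beta=1$, (6) with $\beta=1$, and (4) on $D$ with some finite $\gamma$ are equivalent.*

Proof:
Put $h=x_1-x_0$ and $d=F(x_1)-F(x_0)$. Apply (6) with $\beta=1$ and $e=F'(x_0)^*\omega$, where $\|\omega\|=1$. As $\theta\to0$,

$$\theta\langle\omega,F'(x_0)h\rangle=\langle\omega,F'(x_0)(w-x_0)\rangle\le K\theta\|d\|+o(\theta).$$

Hence $\|F'(x_0)h\|\le K\|d\|$, which gives (4).

Now assume (4), and let $g(t)=F(x_t)$. Then $(1-t)\|g'(t)\|\le(1+\gamma)\|g(1)-g(t)\|$. Gronwall's inequality gives $\|g'\|\le C(\gamma)\|d\|$ on $[0,1/2]$. Exchanging the endpoints gives the same bound on $[1/2,1]$, and (5) follows. □

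### 2.2 Two results about the Tikhonov functional

The first result is essentially Theorem 3.10 of [2].

**Proposition 2.2** *If (7) holds and (3) cannot be satisfied, then some $J_\alpha$ has minimizers $x_0,x_1$ with*

$$\|y^\delta-F(x_0)\|<\delta,\qquad\|y^\delta-F(x_1)\|>c_1\delta.$$

Proof:
Let $A_-$ and $A_+$ be the sets of $\alpha>0$ for which some minimizer has residual $\le\delta$ and $\ge c_1\delta$, respectively. By assumption they cover $(0,\infty)$.

If $\alpha_k\to\alpha>0$, the corresponding minimizers are bounded. Their weak cluster points minimize $J_\alpha$, and the residuals converge along the same subsequences. So both sets are closed in $(0,\infty)$.

The squared residual of a minimizer is at most $\delta^2+\alpha P(x_*)$, so small parameters belong to $A_-$. As $\alpha\to\infty$, the minimizers stay bounded and their weak cluster points minimize $P$. Thus large parameters belong to $A_+$. By connectedness the two sets intersect. The inequalities are strict because (3) fails. □

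The second result says that a decrease of the penalty can be scaled down. If the residual is reduced by a factor $q$, a fraction of order $q^2$ of the decrease survives.

**Proposition 2.3** *Let $P(z)<P(x)<\infty$, $\|F(z)-F(x)\|\le R$ and $0<q\le1$. Suppose that $c_1$ is admissible for $P$, at least for the data $y^\delta=F(x)$. Then there is $w\in D$ with*

$$\|F(w)-F(x)\|\le qR,\qquad P(x)-P(w)\ge\frac{q^2}{c_1^2}\big(P(x)-P(z)\big).$$

Proof:
If $z$ or a minimizer of $P$ satisfies the first inequality, take that point. Otherwise (7) holds for $y^\delta=F(x)$ and $\delta=qR/c_1>0$. Hence some $J_\alpha$ has a minimizer $w$ with residual $\rho\in[\delta,qR]$. With $t=\rho^2/R^2\le1$ we get

$$\rho^2+\alpha P(w)\le(1-t)J_\alpha(x)+tJ_\alpha(z)\le\rho^2+\alpha\big((1-t)P(x)+tP(z)\big).$$

Since $t\ge q^2/c_1^2$, the assertion follows. □

### 2.3 The classical penalty

We begin with sufficiency.

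**Theorem 2.4** *Let $\beta>1/2$ and $c_1\ge2(4K)^{1/(2\beta-1)}$. If (6) holds, then $c_1$ is admissible for $\|\cdot-\bar x\|^2$ for every $\bar x\in X$. If (5) holds, then $c_1$ is admissible for every penalty.*

Proof:
Suppose not. Take $x_0,x_1$ from Proposition 2.2, with residuals $\rho_0,\rho_1$. Put $\theta=(4K)^{-2/(2\beta-1)}$, so that $K\theta^\beta=\sqrt\theta/4$.

In the first case choose $w$ from (6) with $e=x_0-\bar x$. Then

$$P(w)=P(x_0)+2\theta\langle e,x_1-x_0\rangle+\|w-x_0\|^2\le(1-\theta)P(x_0)+\theta P(x_1).$$

In the second case $w=x_\theta$ satisfies this inequality by convexity. Since $J_\alpha(w)\ge J_\alpha(x_0)=J_\alpha(x_1)$, the squared residual of $w$ is at least $(1-\theta)\rho_0^2+\theta\rho_1^2$. Therefore

$$\sqrt\theta\,\rho_1\le\|y^\delta-F(w)\|\le\rho_0+\frac{\sqrt\theta}{4}(\rho_0+\rho_1)\le\rho_0+\frac{\sqrt\theta}{2}\rho_1.$$

This gives $\rho_1\le2\rho_0/\sqrt\theta<c_1\delta$, a contradiction. □

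For the converse we have to construct points on a prescribed hyperplane. Proposition 2.3 produces points that advance in a given direction, but they may overshoot. We will move the a priori guess in summable steps. If overshooting persists, it produces two points with the same data on opposite sides of the hyperplane.

Put

$$\tau=\frac1{50c_1^2}.$$

**Proposition 2.5** *Let $x\ne z$ belong to $D$, and let $v\in X$ satisfy $\langle v,z-x\rangle=12\|z-x\|^2$. Denote by $B$ the closed ball with center $x+v$ and radius $\|v\|$. Assume that*

- *the restriction of $F$ to $D\cap B$ has convex level sets;*
- *for every $\bar x\in B$, the constant $c_1$ is admissible for $\|\cdot-\bar x\|^2$, at least for data $y^\delta\in F(D\cap B)$.*

*Then for every $\theta\in(0,1]$ there is $w\in D\cap B$ with*

$$\tau\theta\le\frac{\langle v,w-x\rangle}{\langle v,z-x\rangle}\le\theta, \tag{8}$$

$$\|w-x\|\le5\sqrt\theta\,\|z-x\|,\qquad\|F(w)-F(x)\|\le\frac2\tau\sqrt\theta\,\|F(z)-F(x)\|. \tag{9}$$

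Proof:
Put $u(w)=\langle v,w-x\rangle$, $a=u(z)$, $s=\theta a$ and $r=\|F(z)-F(x)\|$. A point $w$ belongs to $B$ if and only if $\|w-x\|^2\le2u(w)$. Thus $x,z\in B$, and for $w\in B$ the first estimate in (9) follows from (8). If $r=0$, take $w=x+\theta(z-x)$. From now on let $r>0$.

*Step 1: a new base point.* As in Ekeland's variational principle [6], we minimize a perturbed functional. Put $\lambda=\tau s/(\sqrt\theta\,r)$, and let $x'$ minimize

$$\|w-x-v\|^2+\lambda\|F(w)-F(x)\|\quad\text{over }\{w\in D:u(w)\le s\}.$$

Comparison with $x$ gives

$$\|x'-x\|^2+\lambda\|F(x')-F(x)\|\le2u(x'). \tag{10}$$

So $x'$ lies in $B$ and satisfies (9). If $u(x')\ge\tau s$, we take $w=x'$. Otherwise (10) yields

$$u(x')<\tau s,\qquad\|x'-x\|^2<2\tau s,\qquad\|F(z)-F(x')\|\le3r. \tag{11}$$

*Step 2: a family of a priori guesses.* For $0<t\le1$ let $\bar x_t=x'+t(x+v-x')\in B$. Define $m(w)=\langle x+v-x',w-x'\rangle$ and

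$$G_t(w)=\|x'-\bar x_t\|^2-\|w-\bar x_t\|^2=2t\,m(w)-\|w-x'\|^2.$$

We have $G_t\le tG_1$. The minimality of $x'$ and the triangle inequality therefore give

$$G_t(w)\le\lambda\|F(w)-F(x')\|\qquad\text{if }w\in D,\ u(w)\le s. \tag{12}$$

By (11),

$$m(w)=u(w)-u(x')-\langle x'-x,w-x'\rangle\ge u(w)-2\tau s-\tfrac12\|w-x'\|^2. \tag{13}$$

If $G_t(w)\ge0$, then $G_1(w)\ge0$. This implies $w\in B$ and $\|w-x'\|^2\le2m(w)$. Hence (13) shows that

$$w\in B\ \text{ and }\ m(w)\ge s/4\qquad\text{if }G_t(w)\ge0,\ u(w)>s. \tag{14}$$

Finally, $\|z-x'\|^2\le a/6+4\tau s$, so (13) gives

$$G_{1/2}(z)\ge a-2\tau s-\tfrac32\|z-x'\|^2\ge\tfrac34a-8\tau s\ge a/2. \tag{15}$$

*Step 3: iteration.* Put $t_k=1-2^{-k-1}$ and $r_k=3\cdot2^{-k}\sqrt\theta\,r$, so that $\lambda r_k=3\cdot2^{-k}\tau s$. We construct points $z_k\in D$, $k\ge0$, with

$$\|F(z_k)-F(x')\|\le r_k,\qquad G_{t_k}(z_k)>\lambda r_k. \tag{16}$$

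By (12) and (14), such a point satisfies $u(z_k)>s$, $z_k\in B$ and $m(z_k)\ge s/4$.

Apply Proposition 2.3 to $x'$ and $z$, with the guess $\bar x_{1/2}$, $R=3r$ and $q=\sqrt\theta$. By (15) we obtain a point $z_0$ that satisfies the first inequality of (16) and

$$G_{1/2}(z_0)\ge\frac{s}{2c_1^2}=25\tau s>\lambda r_0.$$

Given $z_k$, we have

$$G_{t_{k+1}}(z_k)\ge2(t_{k+1}-t_k)m(z_k)\ge2^{-k}s/8.$$

Apply Proposition 2.3 to $x'$ and $z_k$, with the guess $\bar x_{t_{k+1}}$, $R=r_k$ and $q=1/2$. The resulting point $z_{k+1}$ satisfies (16), because

$$G_{t_{k+1}}(z_{k+1})\ge\frac{2^{-k}s}{32c_1^2}=\frac{25}{16}\,2^{-k}\tau s>\lambda r_{k+1}.$$

*Step 4: the limit.* A weak cluster point $z_\infty\in D\cap B$ of $\{z_k\}$ satisfies $u(z_\infty)\ge s$ and $F(z_\infty)=F(x')$. The segment from $x'$ to $z_\infty$ contains a point $w$ with $u(w)=s$. Since the level sets are convex, $F(w)=F(x')$. Thus $w$ satisfies (8) and (9). □

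**Theorem 2.6** *Let $F$ be injective or, more generally, have convex level sets. If $c_1$ is admissible for $\|\cdot-\bar x\|^2$ for every $\bar x\in X$, then the weak cone condition (6) holds with $\beta=1/2$. The constant $K$ depends only on $c_1$.*

Proof:
If $\langle e,x_1-x_0\rangle=0$, take $w=x_0$. Otherwise put $p(w)=\langle e,w-x_0\rangle/\langle e,x_1-x_0\rangle$.

First let $\theta\le1/2$, and start with $w_0=x_0$. As long as $p(w_k)<\theta$, apply Proposition 2.5 with $x=w_k$, $z=x_1$, the appropriate multiple $v$ of $e$, and

$$\theta_k=\frac{\theta-p(w_k)}{1-p(w_k)}.$$

Call the result $w_{k+1}$. By (8),

$$0\le\theta-p(w_{k+1})\le(1-\tau)(\theta-p(w_k)).$$

Hence $\theta_k\le2\theta(1-\tau)^k$. The numbers $\sigma_k=2\sqrt{\theta_k}/\tau$ therefore have a sum $\sigma\le4\sqrt{2\theta}/\tau^2$. By (9),

$$\|w_{k+1}-w_k\|\le\sigma_k\|x_1-w_k\|,\qquad\|F(w_{k+1})-F(w_k)\|\le\sigma_k\|F(x_1)-F(w_k)\|.$$

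In step $k$ the distances on the right grow at most by the factor $1+\sigma_k$. Consequently

$$\sum_k\|w_{k+1}-w_k\|\le\sigma e^\sigma\|x_1-x_0\|,\qquad\sum_k\|F(w_{k+1})-F(w_k)\|\le\sigma e^\sigma\|F(x_1)-F(x_0)\|.$$

So the sequence terminates at, or converges to, a point $w\in D$ with $p(w)=\theta$. This point satisfies (6).

For $\theta>1/2$, apply what we have proved to $x_1,x_0$ and $1-\theta$, and use the triangle inequality. □

Neither theorem can be improved at the endpoint.

**Proposition 2.7**

1. *The injective map $F(t)=\sqrt t$ on $[0,1]$ satisfies (5) with $\beta=1/2$, but no $c_1$ is admissible for all classical penalties.*
2. *For the injective map $F(x)=(x,\|x\|^2)$ on $\mathbb R^2$, every $c_1>1$ is admissible for all classical penalties, but (6) fails for every $\beta>1/2$.*

Proof:
1. The quotient of the two distances in (5) is $\theta(\sqrt{x_0}+\sqrt{x_1})/(\sqrt{x_0}+\sqrt{x_\theta})$. It is at most $\sqrt\theta$, because $x_\theta\ge\theta x_1$.

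Take $y^\delta=-\varepsilon$ and $\delta=2\varepsilon$, with $0<2c_1\varepsilon<1$. For $\alpha\le\varepsilon/8$ the functional $J_\alpha$ is strictly concave, so only $0$ and $1$ can be minimizers. For $\alpha\ge\varepsilon/8$, $t<1$ and a sufficiently large $\bar x$,

$$J_\alpha(t)-J_\alpha(1)\ge2(1-t)\big(\alpha(\bar x-1)-1-\varepsilon\big)>0.$$

Thus (7) holds, but the only residuals that occur are $\varepsilon<\delta$ and $1+\varepsilon>c_1\delta$.

2. This example rests on the "hard case" of trust region problems [9]. Write $y^\delta=(y',y'')$. Up to a constant, the minimum of $J_\alpha$ on the circle $\|x\|^2=t$ is

$$(t-y'')^2+(1+\alpha)t-2\|y'+\alpha\bar x\|\sqrt t.$$

This is strictly convex in $t$. So the set of minimizers is a point or a circle, and its residuals form an interval. By Proposition 2.2, every $c_1>1$ is admissible.

Now assume (6) with $\beta>1/2$. Take $x_1=-x_0$ and $e=x_0$, with $\|x_0\|=M$. For a fixed small $\theta$ we obtain

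$$M^2-\|w\|^2=4\theta M^2-\|w-x_0\|^2\ge2\theta M^2.$$

But (6) bounds the left side by $2K\theta^\beta M$. This is impossible for large $M$. □

### 2.4 Arbitrary penalties

The second example shows that a single norm cannot enforce (5): the points $\pm x_0$ have data at distance $2M$, while the data of their midpoint are at distance at least $M^2$. This changes when the constant has to be independent of the norm.

**Theorem 2.8** *Each of the following statements implies the next.*

1. *The cone condition (5) holds with some $\beta>1/2$.*
2. *Some $c_1$ is admissible for every penalty.*
3. *$F$ has convex level sets, and some $c_1$ is admissible for the classical penalties of all equivalent Hilbert norms on $X$.*
4. *The cone condition (5) holds with $\beta=1/2$.*

*If $F$ is the restriction of a continuous polynomial operator on $X$, all four statements are equivalent to the tangential cone condition (4) on $D$ with some finite $\gamma$.*

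Proof:
$1\Rightarrow2$ is part of Theorem 2.4.

$2\Rightarrow3$. Suppose that a level set is not convex. After passing to a subsegment, we find $x_0,x_1$ such that $\rho(t)=\|F(x_t)-F(x_0)\|$ vanishes at $0$ and $1$ and is positive in between. For $0<\varepsilon<1/2$, put $P(x_t)=1-t$ for $0\le t\le1-\varepsilon$, and $P=\infty$ elsewhere. Let $R>0$ be the minimum of $\rho$ on $[1/2,1-\varepsilon]$.

Apply Proposition 2.3 with $q=1/2$ to $x_0$ and a point where this minimum is attained. We obtain $t\in[1/(8c_1^2),1-\varepsilon]$ with $\rho(t)\le R/2$. By the choice of $R$, we have $t<1/2$. Since $R\le\rho(1-\varepsilon)\to0$ as $\varepsilon\to0$, the function $\rho$ has a zero in $[1/(8c_1^2),1/2]$. This is a contradiction.

$3\Rightarrow4$. Let $h=x_1-x_0\ne0$, and let $\Pi$ be the orthogonal projection onto $h^\perp$. Apply Theorem 2.6 with the squared norm $\|x\|^2+n\|\Pi x\|^2$ and with $e=h$. The resulting points $w_n$ satisfy

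$$\langle h,w_n\rangle=\langle h,x_\theta\rangle,\qquad n\|\Pi(w_n-x_0)\|^2\le K^2\|h\|^2,$$

where $K$ does not depend on $n$. Hence $w_n\to x_\theta$, and (5) follows by continuity.

Finally, let $F$ be a polynomial of degree $n$ that satisfies statement 4. Apply Markov's inequality to the polynomials $\theta\mapsto\langle\omega,F(x_\theta)-F(x_0)\rangle$, $\|\omega\|=1$. This gives

$$\|F'(x_\theta)h\|\le2n^2K\|F(x_1)-F(x_0)\|.$$

So (5) holds with $\beta=1$, and Proposition 2.1 completes the proof. □

Here, too, the exponent $1/2$ is sharp. Proposition 2.7 excludes $\beta=1/2$ in statement 1. For $1/2<\beta<1$, the map $F(t)=t^\beta$ on $[0,1]$ satisfies (5) with exponent $\beta$ and with no larger one, since $|a^\beta-b^\beta|$ is comparable to $|a-b|\max(a,b)^{\beta-1}$. So no fixed exponent above $1/2$ can be used in statement 4.

The next result gives lower bounds for $c_1$. Its second part has a precedent in [4], where non-affine control-to-state maps are shown to produce nonunique minimizers of tracking functionals.

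**Proposition 2.9**

1. *Let $c_1$ be admissible for every penalty, let $y\in Y$, and put $\rho(\theta)=\|F(x_\theta)-y\|$. If*
$$\rho(\theta)^2>(1-\theta)\rho(0)^2+\theta\rho(1)^2\qquad\text{for all }0<\theta<1, \tag{17}$$
*then $\rho(1)\le c_1\rho(0)$.*
2. *Every $c_1>1$ is admissible for every penalty if and only if $F$ is affine on $D$.*

Proof:
1. Take $y^\delta=y$, and put $P(x_\theta)=1-\theta$ on the segment and $P=\infty$ elsewhere. By (17), only $x_0$ and $x_1$ can minimize $J_\alpha$. If $\rho(1)>c_1\rho(0)$, any $\delta$ strictly between $\rho(0)$ and $\rho(1)/c_1$ contradicts admissibility.

2. For affine $F$ the sets of minimizers are convex, and Proposition 2.2 gives admissibility.

Conversely, let every $c_1>1$ be admissible. By part 1 and symmetry, (17) forces $\rho(0)=\rho(1)$. Suppose that $f=\rho^2$ is not convex on some segment. Then (17) holds on a subsegment, on which $f(0)=f(1)<f(\theta)$ for $0<\theta<1$. Choose $t\in(1/2,1)$ with $f(t)<f(1/2)$.

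The convex envelope of $f$ on $[0,t]$ is affine and strictly below $f$ on a maximal interval $(t_0,t_1)$ containing $1/2$. Condition (17) holds on this interval, so $f(t_0)=f(t_1)$. A convex function that is constant on an interval is minimal there. Hence $f(t_1)=f(0)$, a contradiction.

Thus $\|F(\cdot)-y\|^2$ is convex for every $y$. Taking $y=\pm T\omega$ and letting $T\to\infty$ shows that $\langle\omega,F(\cdot)\rangle$ is both convex and concave. □

## 3 Examples

We now examine the three classes of operators considered in [10].

### 3.1 The autoconvolution operator

For $s>0$, let $X=H_0^s[0,1]$ be the closure of $C_c^\infty(0,1)$ in $H^s(\mathbb R)$, equipped with any fixed equivalent Hilbert norm. Let $D=X$, $Y=L^2[0,2]$ and $F(x)=x*x$. The compact embedding of $X$ into $L^2$ makes $F$ strongly continuous.

The usual nonlinearity conditions are known to cause difficulties for autoconvolution [3, 10]. We show that the discrepancy principle itself fails, with the classical penalty and without constraints.

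**Theorem 3.1** *For every $c_1>1$ and every nonempty open set $U\subset X$ there are $x_*,\bar x\in U$ and $\delta>0$ with the following property. The data $y^\delta=F(x_*)$ satisfy $\|y^\delta-F(\bar x)\|>c_1\delta$, but no minimizer of any $J_\alpha$ with $P=\|\cdot-\bar x\|^2$ satisfies (3).*

Proof:
Assume the contrary. Choose $b,\varphi\in C_c^\infty(0,1)$ with $0\ne b\in U$ and $\int\varphi=2$. For small $\eta>0$ and large $N$ put

$$h(t)=\eta N^{-s}\varphi(t)\cos Nt,\qquad x=b-h,\qquad z=b+h.$$

Write $\hat w(\xi)=\int w(t)e^{-i\xi t}dt$, and define $e\in X$ by $\langle e,w\rangle=\operatorname{Re}\hat w(N)$. If $\chi$ is a fixed smooth cutoff equal to $1$ on $[0,1]$, then $\chi(t)\cos Nt$ has $H^{-s}$-norm $O(N^{-s})$. So, with constants independent of $\eta$ and $N$,

$$\|h\|\le C\eta,\qquad\|e\|\le CN^{-s}.$$

For fixed $\eta$ and $N\to\infty$, the rapid decay of $\hat b$ and $\hat\varphi$ gives

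$$\hat x(N)=\eta N^{-s}(-1+o(1)),\qquad\hat z(N)=\eta N^{-s}(1+o(1)),$$

$$\|F(z)-F(x)\|=4\|b*h\|=O(N^{-k})\quad\text{for every }k. \tag{18}$$

For large $N$, the vector $v=12\|z-x\|^2e/\langle e,z-x\rangle$ has norm at most $C'\eta$. We may therefore fix $\eta$ so small that, for large $N$, the ball $B$ of Proposition 2.5 lies in $U$ and in $\{w:\|w-b\|<\|b\|\}$.

The Fourier transforms of elements of $X$ are entire, so $F(w_1)=F(w_2)$ implies $w_1=\pm w_2$. Hence $F$ is injective on $B$. Proposition 2.5 with $\theta=1/2$ yields a point $w$ with

$$\operatorname{Re}\hat w(N)=\eta N^{-s}(-1+2p+o(1)),\qquad\tau/2\le p\le1/2.$$

Estimating both factors by their real parts, we find

$$\sqrt2\,\|F(w)-F(x)\|\ge|\hat w(N)-\hat x(N)|\,|\hat w(N)+\hat x(N)|\ge(\tau-o(1))\eta^2N^{-2s}.$$

This contradicts (9) and (18). □

When $U$ shrinks to a point, the noise level $\delta$ in the theorem tends to zero. So a good a priori guess, a small noise level and a large $c_1$ do not together guarantee solvability.

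### 3.2 Bilinear operator equations

For differentiable $F$, let $\kappa\in[1,\infty]$ be the least constant such that, for all $x_0,x_1\in D$,

$$\|L\|+\|L-d\|\le\kappa\|d\|,\qquad L=F'(x_0)(x_1-x_0),\quad d=F(x_1)-F(x_0). \tag{19}$$

If $\gamma$ is the least constant in (4), then $\kappa\le1+2\gamma$. We consider in particular the operators

$$F(x)=Ax+Q(x,x), \tag{20}$$

with $A$ bounded and linear and $Q$ bounded and bilinear. They include the operators $Af+B(f,\mu)$ of [10].

**Theorem 3.2** *Let $c_1>1$. If $F$ is differentiable and $c_1\ge\kappa$, then $c_1$ is admissible for every penalty. For operators of the form (20) the converse holds as well, and*

$$\gamma+\sqrt{1+\gamma^2}\le\kappa\le1+2\gamma. \tag{21}$$

Proof:
For nonzero $d,r\in Y$, let $r^*=\|d\|^2r/\|r\|^2$. Then $r^{**}=r$. Expanding squares shows that, for every $E\in Y$,

$$\frac{\|r+d\|}{\|r\|}=\frac{\|r^*+d\|}{\|d\|},\qquad2\langle r,E\rangle\ge\|d\|^2\iff\|r^*-E\|\le\|E\|. \tag{22}$$

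The cases of equality in the last equivalence also correspond.

*Sufficiency.* As in [5], we compare two minimizers to first order. Suppose that (3) cannot be satisfied. Take $x_0,x_1$ from Proposition 2.2, and put $r=F(x_0)-y^\delta$ and $E=L-d$. Since $P$ is convex,

$$\|F(x_\theta)-y^\delta\|^2\ge(1-\theta)\|r\|^2+\theta\|r+d\|^2.$$

Differentiation at $\theta=0$ gives $2\langle r,E\rangle\ge\|d\|^2>0$. By (22),

$$c_1<\frac{\|r+d\|}{\|r\|}\le\frac{\|r^*-E\|+\|E+d\|}{\|d\|}\le\frac{\|E\|+\|L\|}{\|d\|}\le\kappa,$$

which is a contradiction.

*Necessity.* Let $F$ have the form (20), and let $c_1$ be admissible for every penalty. For a pair $x_0,x_1$ with $h=x_1-x_0$ we have

$$E=L-d=-Q(h,h),\qquad F(x_\theta)=F(x_0)+\theta d+\theta(1-\theta)E.$$

We have to prove (19) with $c_1$ in place of $\kappa$. This is clear if $E=0$. If $d=0$, then $E=0$, because the level sets are convex by Theorem 2.8. So let $d,E\ne0$. Exchanging the endpoints preserves $E$ and reverses $d$. It therefore suffices to treat the orientation with $\langle d,E\rangle\ge0$, in which $\|L\|$ is larger.

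Define $r$ by

$$r^*=E+\|E\|\,L/\|L\|.$$

This vector is nonzero, since $\langle r^*,E\rangle>0$. By (22), $2\langle r,E\rangle=\|d\|^2$. For $y=F(x_0)-r$, the difference of the two sides of (17) is therefore

$$\theta(1-\theta)\big(2\theta\langle d,E\rangle+\theta(1-\theta)\|E\|^2\big)>0.$$

Proposition 2.9 and (22) now give

$$c_1\ge\frac{\|r^*+d\|}{\|d\|}=\frac{\|L\|+\|E\|}{\|d\|}.$$

In the same orientation $\|L\|^2\ge\|d\|^2+\|E\|^2$, which yields the lower bound in (21). □

In Hilbert spaces the constant $3+2\gamma$ of [5] can thus be replaced by $1+2\gamma$.

The converse has a consequence for iterative methods. If a bilinear operator admits some $c_1<(1+\sqrt5)/2$ for every penalty, then (4) holds with $\gamma<1/2$. This is the nonlinearity condition used in [7] for the Landweber iteration.

### 3.3 Single Photon Emission Computerized Tomography (SPECT)

The attenuated Radon transform is

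$$R(f,\mu)(p,\omega)=\int_{\mathbb R}f(p\omega^\perp+t\omega)\exp\Big(-\int_t^\infty\mu(p\omega^\perp+t'\omega)\,dt'\Big)dt.$$

Let $s_1,s_2,C>0$, and let $D$ consist of the pairs in $H_0^{s_1}\times H_0^{s_2}$ on the unit disc with $0\le f,\mu\le C$. By compact embedding and dominated convergence, $R$ is strongly continuous into $L^2$. Nonuniqueness for radial pairs is known [12]. We use an explicit instance of it.

**Proposition 3.3** *For $R$ on $D$, no constant $c_1$ is admissible for every penalty.*

Proof:
Choose an integer $k>\max(s_1,s_2)$, and let $g(x)=\varepsilon(1-|x|^2)_+^k$. The line integrals of $(1-|x|^2)_+^a$ are $I_a(1-p^2)_+^{a+1/2}$, where $I_a=\int_{-1}^1(1-t^2)^adt$. Denote the line integrals of $g$ by $m$, and put

$$f=\sum_{j\ge1}\frac{(-1)^{j-1}(\varepsilon I_k)^j}{j!\,I_{a_j}}(1-|x|^2)_+^{a_j},\qquad a_j=j\left(k+\tfrac12\right)-\tfrac12.$$

The series converges in $H_0^k$, and $f=g(1+O(\varepsilon))$. For small $\varepsilon$, both $(f,0)$ and $(g,g)$ belong to $D$, and

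$$R(f,0)=1-e^{-m}=R(g,g).$$

On each line $f$ and $g$ are even in $t$. Hence the derivative of $R$ at $(f,0)$ in the direction $(g-f,g)$ is

$$m-(1+m/2)(1-e^{-m})=m^3/12+O(m^4),$$

which does not vanish identically. So a level set is not convex, and Theorem 2.8 applies. □

This does not decide whether some constant is admissible for SPECT with one fixed Sobolev norm.

### 3.4 Conclusions

For injective, strongly continuous operators, solvability of the discrepancy principle with one constant for all data and all a priori guesses is a structural property of $F$. It follows from the weak cone condition with any exponent above $1/2$, and it implies that condition with exponent $1/2$. At the endpoint, the condition alone does not decide the question.

If the constant has to serve all convex penalties, the endpoint disappears for polynomial operators: the tangential cone condition is necessary and sufficient. For bilinear operators it also determines the best constant, in the form (19).

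All these statements are uniform in the data and the a priori guess. They do not exclude solvability for a particular solution under a source condition.
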